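# Interaction Polynomially Reduces the Cost of Estimating Numerical Marginals and Projections under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

The distribution of one numerical attribute can be estimated almost optimally under local differential privacy (LDP) by a protocol whose questions are fixed in advance. We show that this fails for several attributes, and we determine the optimal cost up to logarithmic factors. Consider any $M$ marginals of order $k\ge2$ that cover $d$ attributes, all to be estimated within Wasserstein distance $\alpha$, with privacy budget $\epsilon\le 1$. The optimal number of users is $\tilde\Theta(\epsilon^{-2}M\alpha^{-2k})$ without interaction and $\tilde\Theta(\epsilon^{-2}(M\alpha^{-k}+d\alpha^{-2k}))$ with it. In fixed dimension $d$, we also determine the interactive cost of every family of $k$-dimensional projections. For the family of all of them, interaction lowers the exponent of $1/\alpha$ from $d+k$ to $\max(d,2k)$. The one exception is lines in the plane, where it drops from $3$ to $8/3$. These results assume nothing about the distribution. Each user sends one bit, and the interactive lower bounds allow users to speak repeatedly.

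## 1. Introduction

Zhao et al. [1] estimate a distribution on $[0,1]$ under LDP by dividing the users among the levels of a wavelet expansion. They reach Wasserstein error $\alpha$ with $\tilde O(\epsilon^{-2}\alpha^{-2})$ users, however spiky the distribution is. The division of users is computed before any report arrives.

Most records have several numerical attributes. Their joint distribution is too expensive to learn, so an analyst asks for low-dimensional *views* of it, such as all pairs of attributes or all linear scores. How many users does it take to get every view right? Is a fixed division of users still optimal?

**Existing solutions.** For a single view, non-interactive protocols attain the minimax rates under a range of losses [2, 3]. Liu, Chang and Hu [2] prove this down to the logarithmic factors, against fully interactive competitors. For many views, the standard protocols divide the users among marginals or Fourier coefficients in advance [4, 5]. Acharya et al. [6] showed that interaction can save a polynomial factor in mean estimation, when the mean is promised to be block-sparse. We know of no earlier polynomial saving for an unrestricted distribution under a Wasserstein loss.

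**Our proposal.** All views come from one distribution. We use this to fit *most* views accurately, at a cost that does not grow with their number. A cheap check then identifies the views that are still wrong, and the next round works only on those. The resulting numbers of users are below, with $\epsilon^{-2}$ and logarithms omitted. Every entry is both an upper and a lower bound.

| Views | Non-interactive | Interactive |
|---|---|---|
| Any $M$ marginals of order $k\ge2$ covering $d$ attributes | $M\alpha^{-2k}$ | $M\alpha^{-k}+d\alpha^{-2k}$ |
| All lines in $\mathbb R^2$ | $\alpha^{-3}$ | $\alpha^{-8/3}$ |
| All $k$-dimensional subspaces of $\mathbb R^d$, $(d,k)\ne(2,1)$ | $\alpha^{-(d+k)}$ | $\alpha^{-\max(d,2k)}$ |

For example, once $\alpha\le d^{-1/2}$, an interactive protocol learns all $\binom d2$ pairs of attributes for about the cost of $d/2$ disjoint pairs. A non-interactive protocol needs about $d$ times as many users.

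Our contributions are the following.

- We determine the interactive and non-interactive cost of every workload of $k$-way numerical marginals (Theorem 1).
- We determine the interactive cost of every family of projections in fixed dimension, in terms of two packing numbers (Theorem 2).
- We show that the saving depends on the metric. For one-dimensional projections in Kolmogorov–Smirnov (KS) distance, the other metric used in [1], interaction saves at most logarithmic factors (Theorem 3).

**Roadmap.** Sections 2 and 3 set up the problem. Section 4 describes the protocol, and Section 5 analyzes it and states the main theorems. Section 6 proves the lower bounds. Sections 7 and 8 discuss related work and what remains open.

## 2. Preliminaries

### 2.1 Local Differential Privacy

Users $1,\dots,n$ hold independent samples from an unknown distribution $P$ on $[-1,1]^d$. A protocol consists of a bounded number of public messages, each a finite bit string. A user's message depends on that user's sample, private coins, public coins and earlier messages. The transcript $Z$ includes the public coins. The protocol is *$\epsilon$-LDP* if changing one sample changes the probability of any event about $Z$ by a factor of at most $e^\epsilon$.

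This is the *fully interactive* model. In an *$r$-round* protocol each user speaks once, in one of $r$ batches, and can see only the public coins and earlier batches. One-round protocols are *non-interactive*.

Given the public coins and samples $x_1,\dots,x_n$, a transcript $z$ has probability $\prod_i q_i(z,x_i)$. Here $q_i$ is the product of the probabilities of user $i$'s messages. For every $z$ that can occur, privacy gives
$$q_i(z,x)\le e^\epsilon q_i(z,x')\quad\text{for all }x,x'.\tag{1}$$

### 2.2 Notation

We write $Pf=\int f\,dP$, and $P_0$ for the uniform distribution on $[-1,1]^d$. The Euclidean norm is $|\cdot|$, and $B(\xi,R)$ is a closed ball. The Wasserstein distance $W_1(P,Q)$ is the supremum of $(P-Q)f$ over 1-Lipschitz $f$.

Throughout, $0<\epsilon\le1$ and $\alpha$ is below a small constant. Constants, including those in $\lesssim$ and $\asymp$, depend only on $k$ in statements about marginals, and only on $d$ in statements about general projections. The symbols $\tilde O$ and $\tilde\Theta$ also hide a constant power of $\log(d/\alpha)$.

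## 3. Problem Formulation and Existing Solutions

### 3.1 Problem Formulation

A *workload* $\mathcal V$ is a nonempty family of $k$-dimensional linear subspaces of $\mathbb R^d$. Let $\pi_V$ be the orthogonal projection onto $V$, and let $P_V$ be the image of $P$ under it. The loss is
$$W_{\mathcal V}(P,Q)=\sup_{V\in\mathcal V}W_1(P_V,Q_V).$$
The *risk* of a protocol that outputs a distribution $\hat P$ is $\sup_P\mathbb E\,W_{\mathcal V}(\hat P,P)$. Let $n_r$ be the least number of users with which an $r$-round $\epsilon$-LDP protocol has risk at most $\alpha$. Define $n_\infty$ in the same way for fully interactive protocols.

**Marginals.** A *marginal workload* consists of $M$ distinct coordinate subspaces. We identify them with $k$-element sets $e\subseteq\{1,\dots,d\}$. After deleting unused attributes, we may assume that these sets cover $\{1,\dots,d\}$.

**General projections.** For any workload and $K\ge1$, define two packing numbers:

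- $M(K)$ is the largest size of a $1/K$-separated subset of $\mathcal V$, in the distance $\|\pi_V-\pi_U\|_{\rm op}$.
- $N(K)$ is the largest size of a $1/K$-separated subset of $B(0,1)\cap\bigcup_{V\in\mathcal V}V$.

Both are nondecreasing. Since they count points in spaces of bounded dimension, they are *doubling*: $M(2K)\lesssim M(K)$ and $N(2K)\lesssim N(K)$.

### 3.2 Existing Solutions

**Separate estimation.** One $k$-dimensional view costs $\tilde O(\epsilon^{-2}\alpha^{-2k})$ users. Treating the views separately multiplies this by their number.

**Least squares.** Projecting noisy answers onto the set of answers of genuine distributions gives a mean squared error that does not grow with the number of queries [7, 8, 9]. This controls a typical view, but not the worst one.

**Factorization.** Edmonds, Nikolov and Ullman [10] characterize non-interactive query release up to factors that include the logarithm of the number of queries. For a net of Lipschitz queries that logarithm is of order at least $\alpha^{-k}$, which is as large as the gaps studied here.

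## 4. Our Proposal

### 4.1 Intuition

Suppose that each view is described by $s$ coefficients, wanted to constant Euclidean accuracy, and take $\epsilon=1$. Learning one view takes about $s^2$ users. Checking a proposed answer takes only about $s$, as in private identity testing [11]. Least squares gets half of the views right with about $ds^2$ users, however many views there are.

We can therefore fit, check, retire the views that pass, and repeat. With $M$ views the total is about $Ms+ds^2$ in place of $Ms^2$. Projections share many coefficients, so we design the check to pay for each coefficient only once.

### 4.2 Multiscale Expansion

Let $K_*=2^J$ be the smallest power of two that is at least $1/\alpha$. Each user rounds their sample to the grid $\mathcal X\subset[-1,1]^d$ of spacing $1/K_*$. This moves $P$ by $O(\alpha)$ in $W_{\mathcal V}$, and $\ln|\mathcal X|=O(dJ)$. In the analysis of the protocol, $P$ denotes the rounded distribution.

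For each resolution $K\in\{1,2,4,\dots,K_*\}$ we define a collection $\mathcal S_K$ of *groups* of functions bounded by $1$. Their union is the *dictionary* $\Phi_K$. For a group $S$, put
$$\|P-Q\|_S^2=\sum_{\phi\in S}\big((P-Q)\phi\big)^2 .$$

**Marginals.** For each $e\in\mathcal V$, divide $[-1,1]^e$ into $K^k$ equal cubes. The group of $e$ consists of the $K^k$ Walsh functions of this partition. These are the rows of a Hadamard matrix, read as $\pm1$-valued functions of the cube containing $x_e$.

**General projections.** Take a maximal $1/K$-separated subset of $\mathcal V$. For each $U$ in it, form the group of all functions
$$x^\beta\cos\langle\xi,x\rangle,\qquad x^\beta\sin\langle\xi,x\rangle .$$
Here $x^\beta$ is a monomial of degree at most $(d+1)J$, and $\xi\in\mathbb Z^d$ is within distance $1+\sqrt d$ of $U\cap B(0,K)$.

Write $L=|\Phi_K|$ and $G=|\mathcal S_K|$, and let $s$ be the largest group size. The set $B(0,K)\cap\bigcup_VV$ is covered by $N(K)$ unit balls, so
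$$\begin{aligned}
&\text{marginals:}&& L\le MK^k,&& G\le M,&& s=K^k;\\
&\text{projections:}&& L=\tilde O(N(K)),&& G\le M(K),&& s=\tilde O(K^k).
\end{aligned}\tag{2}$$

The resolutions are handled in parallel by disjoint sets of users. At resolution $K$, the aim is to estimate the vector $(P\phi)_{\phi\in S}$ for every group $S$, within Euclidean distance
$$\tau=\tau_K=\frac{\alpha K}{2(J+1)}\le1 .$$

### 4.3 Encoding and Perturbation

Let $\kappa=\tanh(\epsilon/2)\asymp\epsilon$. A user who is asked about $\phi$ sends a sign that is $+1$ with probability $(1+\kappa\phi(x))/2$. Each user is asked once, so the protocol is $\epsilon$-LDP.

To *measure* $\phi$ with $m$ users, the server averages their signs and divides by $\kappa$. The result $y_\phi$ has mean $P\phi$, and Hoeffding's inequality gives
$$\Pr(|y_\phi-P\phi|>t)\le2e^{-m\kappa^2t^2/2}.\tag{3}$$

### 4.4 Aggregation

The protocol has a failure parameter $\delta\le1/2$ and a shrinking factor $\lambda\le1$, both chosen in Section 5. Put
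$$\Lambda=\ln\frac{2LG}{\delta},\quad H=\ln\frac{2|\mathcal X|}{\delta},\quad \eta=\frac{\tau}{3\sqrt{1+\Lambda}},\quad n_f=L+\left\lceil\frac{64s^2H}{(\kappa\delta\lambda\eta^2)^2}\right\rceil .$$
Let $A$ be the set of groups that are still active.

**Fit.** Let $w_\phi=|\{S\in A:\phi\in S\}|/(s|A|)$, so that $\sum_\phi w_\phi\le1$. Measure each $\phi$ of positive weight with $m_\phi=\lceil n_fw_\phi\rceil$ users. This takes at most $2n_f$ users. Let $Q$ minimize $\sum_\phi m_\phi(y_\phi-Q\phi)^2$ over distributions on $\mathcal X$.

**Check.** For each $\phi\in\Phi_K$, draw an independent uniform $U_\phi\in[0,1]$ and set
$$t_\phi^2=\eta^2\max(U_\phi,1/s).$$
Measure $\phi$ with $\lceil2\Lambda/(\kappa t_\phi)^2\rceil$ new users, and call the result $y'_\phi$. A group $S$ *passes* if $|y'_\phi-Q\phi|\le2t_\phi$ for all $\phi\in S$.

The fit is a weighted form of the projection mechanism [7, 8, 9]. The random tolerances adapt the precision sampling of Andoni, Krauthgamer and Onak [12]. The questions asked by the check do not depend on $Q$, so a fit and its check share one round.

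> **Algorithm 1** (one resolution, $r$ rounds)
>
> 1. Set $A=\mathcal S_K$.
> 2. In each of rounds $1,\dots,r-1$, while $A$ is nonempty, run the fit and the check. For each $S\in A$ that passes, record $(Q\phi)_{\phi\in S}$ as its estimate and remove it from $A$.
> 3. In round $r$, measure each function in the remaining groups with $\lceil2\Lambda s/(\kappa\tau)^2\rceil$ users. Record the results as the estimates of these groups.

To keep the number of users bounded, the algorithm aborts in two cases. One is that a check would need more than $1/\delta$ times its expected number of users. The other is that more than $\lambda|A|$ active groups fail a check.

### 4.5 Post-Processing

The server outputs any distribution $\hat P$ on $\mathcal X$ whose coefficients are within $\tau_K$ of the recorded estimate, for every $K$ and every $S\in\mathcal S_K$. If there is none, or after an abort, the output is arbitrary.

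This step and the fit are convex programs in $|\mathcal X|$ variables. Their size is polynomial in $1/\alpha$ for fixed $d$, but exponential in $d$.

## 5. Theoretical Analysis

### 5.1 The Approximation Error

**Lemma 1.** For both constructions in Section 4.2 and all distributions $P,Q$ on $[-1,1]^d$,
$$W_{\mathcal V}(P,Q)\lesssim\frac1{K_*}+\sum_{K}\frac1K\max_{S\in\mathcal S_K}\|P-Q\|_S .$$

The proof is in Appendix A. Suppose that all recorded estimates have the intended accuracy. Then $P$ is feasible in Section 4.5, so $\|\hat P-P\|_S\le2\tau_K$ for every group. Lemma 1 then gives $W_{\mathcal V}(\hat P,P)\lesssim\alpha$.

### 5.2 The Estimation Error

**Lemma 2.** Given $A$, with probability at least $1-\delta$ the fit satisfies
$$\frac1{|A|}\sum_{S\in A}\|P-Q\|_S^2\le\delta\lambda\eta^2 .$$

*Proof.* Let $F(x)=\sum_\phi m_\phi(y_\phi-P\phi)\phi(x)$. The objective is no larger at $Q$ than at $P$. Expanding the squares gives
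$$\sum_\phi m_\phi\big((Q-P)\phi\big)^2\le2(Q-P)F\le4\max_{x\in\mathcal X}|F(x)| .$$
Each $F(x)$ is a sum of at most $2n_f$ independent centered terms, each with range at most $2/\kappa$. By Hoeffding's inequality and a union bound, $\max|F|\le2\sqrt{n_fH}/\kappa$ with probability at least $1-\delta$. The average in the lemma equals $s\sum_\phi w_\phi((Q-P)\phi)^2$. It is therefore at most $8s\sqrt{H/n_f}/\kappa\le\delta\lambda\eta^2$. ∎

**Lemma 3.** The check uses $O(\Lambda^3L/(\epsilon\tau)^2)$ users in expectation. Given $A$ and $Q$, with probability at least $1-3\delta$:

1. every $S\in A$ that passes has $\|P-Q\|_S\le\tau$;
2. at most $\sum_{S\in A}\|P-Q\|_S^2/(\delta\eta^2)$ groups of $A$ fail.

*Proof.* We have $\mathbb E\,t_\phi^{-2}=(1+\ln s)/\eta^2$ and $\ln s\le\Lambda$, which gives the expected cost. By (3), outside an event of probability $\delta$ we have $|y'_\phi-P\phi|\le t_\phi$ for all $\phi$. Put $h_\phi=(P-Q)\phi$. Outside that event, a passing group has $|h_\phi|\le3t_\phi$ for all its members, and a failing group has $|h_\phi|>t_\phi$ for some member. It remains to bound the probabilities of these two conditions, which involve only the $U_\phi$.

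If $h_\phi^2>9\eta^2/s$, then
$$\Pr(|h_\phi|\le3t_\phi)=\Big(1-\frac{h_\phi^2}{9\eta^2}\Big)_+\le e^{-h_\phi^2/(9\eta^2)}.$$
The other members of $S$ contribute at most $9\eta^2$ to $\|P-Q\|_S^2$. So if $\|P-Q\|_S>\tau$, the first condition has probability at most $e^{1-\tau^2/(9\eta^2)}=e^{-\Lambda}$. A union bound over the groups proves claim 1, at a cost of $\delta$.

Also $\Pr(|h_\phi|>t_\phi)\le h_\phi^2/\eta^2$. So $S$ meets the second condition with probability at most $\|P-Q\|_S^2/\eta^2$. Markov's inequality proves claim 2, at a further cost of $\delta$. ∎

### 5.3 Sample Allocation

**Lemma 4.** Let $D=H/\tau^2$ and $\gamma=2/(r+1)$. In at most $r$ rounds, all groups can be estimated within $\tau$, with probability at least $1-5r\delta$, by
$$O\!\left(\frac{r\Lambda^3}{\delta^2}\cdot\frac{L+s^2\min\{G,\ D^{1-\gamma}G^{\gamma}\}}{\epsilon^2\tau^2}\right)\tag{4}$$
users. In one round, $O(\Lambda Ls/(\epsilon\tau)^2)$ users suffice.

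*Proof.* Consider a round of Step 2. Apply Lemmas 2 and 3, and Markov's inequality for the cost of the check. With probability at least $1-5\delta$, the round does not abort and records only accurate estimates.

At most $\lambda^{r-1}G$ groups reach Step 3. By (3), with probability at least $1-\delta$ it measures all their functions within $\tau/\sqrt s$. It uses
$$O\big(\Lambda s\min\{L,\lambda^{r-1}Gs\}/(\epsilon\tau)^2\big)$$
users. Taking $r=1$ proves the last claim, and also proves (4) when $G\le D$.

Each fit uses $O(L+\Lambda^2s^2D/(\delta\lambda\epsilon\tau)^2)$ users. When $G>D$, take $\lambda=(D/G)^{1/(r+1)}$. Then $D/\lambda^2=\lambda^{r-1}G=D^{1-\gamma}G^\gamma\le G$. Adding the costs of the fits, the checks and Step 3 gives (4). ∎

### 5.4 The Overall Bound

**Theorem 1 (marginals).** Let $k\ge2$. For every workload of $M$ marginals of order $k$ covering $d$ attributes,
$$n_1=\tilde\Theta\!\left(\frac{M}{\epsilon^2\alpha^{2k}}\right),\qquad n_\infty=\tilde\Theta\!\left(\frac{M}{\epsilon^2\alpha^{k}}+\frac{d}{\epsilon^2\alpha^{2k}}\right).$$
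For each fixed $r$, we have $n_r=\tilde O\big(\epsilon^{-2}(M\alpha^{-k}+d(M/d)^{2/(r+1)}\alpha^{-2k})\big)$.

**Theorem 2 (projections).** Fix $d$. For every family of $k$-dimensional subspaces of $\mathbb R^d$,
$$n_\infty=\tilde\Theta\!\left(\frac1{\epsilon^2\alpha^2}\max_{1\le K\le1/\alpha}\left[\frac{N(K)}{K^2}+K^{2k-2}\min\Big\{M(K),\frac1{(\alpha K)^2}\Big\}\right]\right).\tag{5}$$
For $k\ge2$ this equals $\tilde\Theta\big(\epsilon^{-2}(N(1/\alpha)+\alpha^{-2k})\big)$.

Without interaction, every family of lines has $n_1=\tilde\Theta(\epsilon^{-2}\alpha^{-2}M(1/\alpha))$. The family of all $k$-dimensional subspaces has $n_1=\tilde\Theta(\epsilon^{-2}\alpha^{-(d+k)})$.

In both theorems, the interactive bound is attained in $O(\log(d/\alpha))$ rounds with one bit per user. The lower bounds, proved in Section 6, lose no logarithmic factors.

*Proof of the upper bounds.* Take $\delta=1/(20r(J+1))$. By Lemmas 1 and 4, the error is at most $\rho=C\alpha$ with probability at least $3/4$.

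Run $O(\log(1/\alpha))$ independent copies in parallel. Output one that is within $2\rho$ of more than half of the copies, if there is one. With probability at least $1-\alpha$, more than half have error at most $\rho$, and then the output has error at most $3\rho$. The loss is bounded by a constant, so the risk is $O(\alpha)$. Rescaling $\alpha$ by a constant changes the stated bounds only by constants, by doubling.

It remains to add up (4) over the $J+1$ resolutions, using (2), $\tau^{-1}=\tilde O((\alpha K)^{-1})$ and $D=\tilde O(d(\alpha K)^{-2})$. For marginals, resolution $K$ costs $\tilde O(\epsilon^{-2})$ times
$$\frac{MK^k}{(\alpha K)^2}+\frac{K^{2k}d^{1-\gamma}M^\gamma}{(\alpha K)^{4-2\gamma}} .$$
Since $k\ge2$, both terms are largest at $K=K_*$. This gives the bound on $n_r$.

Now let $r=1+\lceil\log_2\max_K|\mathcal S_K|\rceil=O(\log(d/\alpha))$. Then $G^\gamma\le4$, so the minimum in (4) is at most $\min\{G,4D\}$. This gives the upper bounds on $n_\infty$ in both theorems. The bounds on $n_1$ follow from the last claim of Lemma 4. There we use $L\le Gs$ for marginals and for lines, and $N(K)\asymp K^d$ for all subspaces.

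Finally we simplify (5) for $k\ge2$. The second term in the bracket is at most $\alpha^{2-2k}$, with equality at $K=1/\alpha$. For the first term it suffices to show $N(tK)\gtrsim t^kN(K)$ for $t\ge2$. Take a $1/K$-separated set of size $N(K)$. Within distance $1/(4K)$ of each of its points, $B(0,1)\cap\bigcup_VV$ contains a $k$-dimensional disc of radius $1/(8K)$. Each disc contains $\gtrsim t^k$ points that are $1/(tK)$-separated, and different discs are at least $1/(2K)$ apart. ∎

**Corollary 1.** For the family of all $k$-dimensional subspaces of $\mathbb R^d$,
$$n_\infty=\begin{cases}\tilde\Theta(\epsilon^{-2}\alpha^{-8/3})&\text{if }(d,k)=(2,1),\\ \tilde\Theta(\epsilon^{-2}\alpha^{-\max(d,2k)})&\text{otherwise.}\end{cases}$$
For $k=1$, two rounds attain this when $d\ne3$, and three rounds when $d=3$.

*Proof.* We have $N(K)\asymp K^d$, which settles $k\ge2$. The case $d=1$ is immediate and needs one round. Let $k=1$ and $d\ge2$, so that $M(K)\asymp K^{d-1}$. The minimum in (5) peaks at $K^{d+1}\asymp\alpha^{-2}$, so the exponent is $\max\{d,4d/(d+1)\}$.

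Ignoring $\epsilon^{-2}$ and logarithms, the second term of (4) is at most $\alpha^{-8/3}K^{(2d-4)/3}$ for $r=2$. This suffices for $d=2$ and $d\ge4$. For $r=3$ it is at most $\alpha^{-3}K^{(d-3)/2}$, which suffices for $d=3$. ∎

## 6. Lower Bounds

Fix an $\epsilon$-LDP protocol with $n$ users and risk at most $\alpha$. Let $T(P,P')$ be the total variation distance between its transcripts under $P$ and $P'$. By doubling, it is enough to prove the lower bound in (5) with the maximum restricted to $C\le K\le c/\alpha$, for any constants $C$ and $c$.

### 6.1 Tools

The first lemma is a form of the information contraction bounds of [13, 14]. Its last sentence is the only extra property of non-interactive protocols that we use.

**Lemma 5.** For every $P$ there is a random function $u_P$, with $|u_P|\le1$, such that for all $P'$,
$$T(P,P')^2\le6n\epsilon^2\,\mathbb E\big((P'-P)u_P\big)^2 .$$
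If the protocol is non-interactive, one random function $u$ serves for all $P$.

*Proof.* Let $u_i(x)=q_i(Z,x)/Pq_i(Z,\cdot)-1$, with $Z$ drawn under $P$. By (1), $|u_i|\le e^\epsilon-1\le2\epsilon$. Set $u_P=u_I/(2\epsilon)$ for an independent uniform index $I$.

The likelihood ratio of the transcript under $P'$ against $P$ is $\prod_i(1+t_i)$, where $t_i=(P'-P)u_i$. The single factor $1+t_i$ is the likelihood ratio when only user $i$ switches to $P'$. Hence $\mathbb Et_i=0$ and $1+t_i\ge e^{-1}$. On this range $-\ln(1+t)\le-t+t^2$. So the Kullback–Leibler divergence is at most $\sum_i\mathbb Et_i^2$, and Pinsker's inequality gives the claim.

In a non-interactive protocol, the reports $z_i$ are independent given the public coins. Bound the divergence of each report by its $\chi^2$-divergence, and use (1):
$$\sum_{z_i}\frac{((P-P')q_i)^2}{P'q_i}\le e\sum_{z_i}\frac{((P-P')q_i)^2}{P_0q_i}.$$
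Averaged over the coins, the right side is $e\,\mathbb E((P-P')u_i)^2$, with $u_i$ now built from $P_0$. So $u=u_{P_0}$ works, with constant $2e\le6$. ∎

The next lemma is a version of Assouad's argument. For $v\in\{\pm1\}^m$, let $v^a$ be $v$ with coordinate $a$ flipped. We write $\operatorname{avg}$ for the average over $(v,a)$.

**Lemma 6.** Let $P_v$ be distributions, $g_1,\dots,g_m$ bounded functions, and $\tau>0$. Suppose that:

- (a) $W_{\mathcal V}(P,Q)\gtrsim K^{k-1}m^{-1}\sum_a|(P-Q)g_a|$ for all $P,Q$;
- (b) the numbers $\Delta_{v,a}=|(P_v-P_{v^a})g_a|$ have maximum $\lesssim\tau K^{-k}$ and average $\gtrsim\tau K^{-k}$.

There is a constant $C_0$, determined by the constants in (a) and (b), such that $\tau\ge C_0\alpha K$ implies
$$n\epsilon^2\operatorname{avg}\mathbb E\big((P_{v^a}-P_v)u_{P_v}\big)^2\gtrsim1 .$$

*Proof.* By the triangle inequality,
$$\mathbb E_v|(\hat P-P_v)g_a|+\mathbb E_{v^a}|(\hat P-P_{v^a})g_a|\ge\Delta_{v,a}\big(1-T(P_v,P_{v^a})\big).$$
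Averaging and using (a) and (b) gives $\alpha\ge(\tau/K)(c-C\operatorname{avg}T)$. For large $C_0$ this forces $\operatorname{avg}T\gtrsim1$. Now apply Jensen's inequality and Lemma 5. ∎

In each application, the $g_a$ are divided equally among some views, with $\asymp K^k$ in each. For each such view $V$, every signed sum of its functions is an $O(K)$-Lipschitz function of $\pi_Vx$. Hence $W_1(P_V,Q_V)\gtrsim K^{-1}\sum|(P-Q)g_a|$, summed over the functions of $V$. Averaging over the views gives (a).

For projections we use ridge functions with vanishing moments, as in ridgelet analysis [15]. Fix a nonzero even function $\zeta\in C_c^\infty((-\frac12,\frac12)^k)$, scaled so that $\psi=\partial_1^{2d+1}\zeta$ satisfies $|\psi|\le1$. Let $y\in\mathbb R^k$ be orthonormal coordinates of $\pi_Vx$, and set
$$g_{V,a}(x)=\psi(Ky-a)+\psi(Ky+a),\qquad a\in\mathbb Z^k,\ a_1\ge1,\ |a|\le K/4 .$$
These functions are odd. For fixed $V$ and large $K$, there are $\asymp K^k$ of them, with disjoint supports in $\{|y|\le\frac12\}$. On that set the density of $y$ under $P_0$ is $\asymp1$, because the cube lies between $B(0,1)$ and $B(0,\sqrt d)$. So $P_0g_{V,a}^2\asymp K^{-k}$.

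**Lemma 7.** Let $|u|\le1$, and put $\hat u(\omega)=P_0[ue^{-i\langle\omega,x\rangle}]$ and
$$E_V(u)=\int_V|\hat u(\omega)|^2\min(1,|\omega|/K)^{2d}\,d\omega .$$

1. For every 1-separated set $\Omega\subset\mathbb R^d$, $\sum_{\omega\in\Omega}|\hat u(\omega)|^2\lesssim1$.
2. For every $V$, $\sum_a(P_0[ug_{V,a}])^2\lesssim K^{-k}E_V(u)$ and $E_V(u)\lesssim1$.
3. Over any $1/K$-separated family of lines, $\sum_VE_V(u)\lesssim1$.
4. For a uniformly random $k$-dimensional subspace $V$, the mean of $E_V(u)$ is $\lesssim K^{k-d}$.

The proof is in Appendix B.

### 6.2 The Cost of Checking

Let $\Omega\subset\bigcup_VV$ be a finite set whose elements satisfy $\|\omega\|_\infty\ge1$ and $|\omega|\le R$. Put $f_\omega(x)=\sin\pi\langle\omega,x\rangle$, and suppose that
$$\sum_{\omega\in\Omega}(P_0[uf_\omega])^2\lesssim1\quad\text{whenever }|u|\le1.\tag{6}$$
Assume $\tau=32\alpha R\le1$. Since $f_\omega$ is odd, $P_\omega=(1+\tau f_\omega)P_0$ is a distribution.

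We have $P_0f_\omega^2\ge\frac12(1-\frac1{2\pi})$, and $f_\omega$ is a $\pi R$-Lipschitz function of one view. Hence $W_{\mathcal V}(P_\omega,P_0)\ge\tau/(8R)=4\alpha$. The risks at these two distributions add up to at least $4\alpha(1-T(P_0,P_\omega))$, so $T(P_0,P_\omega)\ge\frac12$. Summing Lemma 5 over $\omega$ and using (6) gives
$$n\epsilon^2\gtrsim|\Omega|/(\alpha R)^2 .$$

**Marginals.** Let $\Omega$ consist of the integer vectors whose support is some $e\in\mathcal V$ and whose nonzero entries lie in $\{1,\dots,K\}$. The $f_\omega$ are orthogonal, so (6) is Bessel's inequality. With $K=\lfloor c/\alpha\rfloor$ and $R=\sqrt kK$, we get $n\epsilon^2\gtrsim M\alpha^{-k}$.

**Projections.** Take $N(K)$ points of $B(0,K)\cap\bigcup_VV$ that are 1-separated, and discard the $O(1)$ points with $\|\omega\|_\infty<1$. Since $N(K)\ge K$, at least half remain for large $K$. Lemma 7(1), applied to $\pi\Omega$, gives (6). So $n\epsilon^2\gtrsim N(K)/(\alpha K)^2$, which is the first term of (5).

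### 6.3 The Cost of Fitting

**Marginals.** Let $K=\lfloor1/(2C_0\alpha)\rfloor$. For each of the $K^k$ equal cubes $a$ of $[-1,1]^e$, put
$$g_{e,a}(x)=\mathbf 1(x_e\in a)\prod_{l\in e}\sin\pi K(x_l+1).$$
This function vanishes on the boundary of its cube and integrates to zero in each coordinate $l\in e$. So the $g_{e,a}$, over all $e$ and $a$, are orthogonal in $L^2(P_0)$. Each has squared norm $(2K)^{-k}$.

For each attribute $j$, fix a marginal $e_j\ni j$. Color the attributes red or blue at random. Call $j$ *good* if it is the only blue attribute of $e_j$, which has probability $2^{-k}$. Fix a coloring with $b\ge2^{-k}d$ good attributes, and set
$$P_v=\prod_{j\text{ good}}\Big(1+\frac12\sum_av_{j,a}\,g_{e_j,a}\Big)P_0 .$$
A good coordinate $x_j$ appears only in its own factor, and that factor averages to $1$ over $x_j$. So $P_v$ is a distribution, and its marginal on $e_j$ has the $j$-th factor as its density. Thus (b) holds with $\tau=\frac12$.

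Flipping $v_{j,a}$ changes $P_v$ by $-v_{j,a}\sigma_{j,a}P_v$, where
$$\sigma_{j,a}=\frac{g_{e_j,a}}{1+\frac12v_{j,a}g_{e_j,a}} .$$
The $\sigma_{j,a}$ are orthogonal in $L^2(P_v)$. For equal $j$ their supports are disjoint. For different $j$, the product of $\sigma_{j,a}$ with the $j$-th factor is $g_{e_j,a}$, which integrates to zero in $x_j$.

Each $\sigma_{j,a}$ has squared norm at most $2(2K)^{-k}\le K^{-k}$, and there are $bK^k$ of them. By Bessel's inequality, the average in Lemma 6 is at most $1/(bK^{2k})$. Therefore $n\epsilon^2\gtrsim d\alpha^{-2k}$.

**Projections.** Let $\tau=C_0\alpha K\le1$. If $k\ge2$, choose one view and put $b=1$. If $k=1$, choose $b=\min\{M(K),\lfloor\tau^{-2}\rfloor\}$ lines of $\mathcal V$ that are $1/K$-separated. List the functions $g_{V,a}$ of the chosen views as $g_1,\dots,g_m$, so that $m\asymp bK^k$. Set
$$F_v=\tau\sum_av_ag_a,\qquad P_v=(1+\sin F_v)P_0 .$$
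The sine keeps the density nonnegative, although $F_v$ can be large. The total mass is $1$ because $F_v$ is odd.

To verify (b), note that
$$v_a(P_v-P_{v^a})g_a=2P_0\big[\cos(F_v-\tau v_ag_a)\sin(\tau g_a)\,g_a\big].$$
This is at most $2\tau P_0g_a^2$ in absolute value. At any point, at most $b$ of the functions are nonzero. So the average of the cosine over $v$ is
$$\prod_{a'\ne a}\cos(\tau g_{a'})\ge1-b\tau^2/2\ge\tfrac12 .$$
Also $\sin(\tau g_a)g_a\ge\tau g_a^2/2$. This proves (b).

By Taylor's theorem, $\sin F_{v^a}-\sin F_v$ differs from $-2\tau v_ag_a\cos F_v$ by at most $2\tau^2g_a^2$. For $|u|\le1$, apply parts 2 and 3 of Lemma 7 to $u\cos F_v$:
$$\begin{aligned}\sum_a\big((P_{v^a}-P_v)u\big)^2&\le8\tau^2\sum_a\big(P_0[u\cos F_v\,g_a]\big)^2+8\tau^4\sum_a(P_0g_a^2)^2\\&\lesssim(\tau^2+b\tau^4)K^{-k}\lesssim\tau^2K^{-k}.\end{aligned}$$
Lemma 6 now gives $n\epsilon^2\gtrsim bK^{2k}/\tau^2\asymp bK^{2k-2}/\alpha^2$. For $k=1$ this is the second term of (5). For $k\ge2$, taking $K\asymp1/\alpha$ gives $\alpha^{-2k}$, the maximum of that term.

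Together with Section 6.2, this proves the lower bounds on $n_\infty$ in Theorems 1 and 2.

### 6.4 Non-Interactive Protocols

Now the random function $u$ in Lemma 5 does not depend on $P$. We can therefore choose the view to perturb after seeing the law of $u$.

Given one view with functions $g_a$, take $P_v=(1+\frac12\sum_av_ag_a)P_0$ and $K=\lfloor1/(2C_0\alpha)\rfloor$. Lemma 6 applies with $\tau=\frac12$ and gives
$$n\epsilon^2\sum_a\mathbb E\big(P_0[ug_a]\big)^2\gtrsim K^k.\tag{7}$$

- For marginals, all the $g_{e,a}$ are orthogonal. So for some $e$, the sum in (7) is at most $K^{-k}/M$. Hence $n\epsilon^2\gtrsim M\alpha^{-2k}$.
- For a family of lines, parts 2 and 3 of Lemma 7 give a line for which the sum is $\lesssim1/(KM(K))$. Hence $n\epsilon^2\gtrsim\alpha^{-2}M(1/\alpha)$.
- For all $k$-dimensional subspaces, parts 2 and 4 give a view for which the sum is $\lesssim K^{-d}$. Hence $n\epsilon^2\gtrsim\alpha^{-(d+k)}$.

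This completes the proofs of Theorems 1 and 2. ∎

### 6.5 Case Study: KS Distance

At the finest scale, a large Wasserstein error needs many wrong coefficients in one view, which makes it cheap to detect. A large KS error needs only one.

**Theorem 3.** Fix $d$ and a family of lines. Replace $W_1$ by the KS distance, the supremum distance between distribution functions. Restrict to distributions with $P\le2P_0$. Then $n_1$ and $n_\infty$ are both $\tilde\Theta(\epsilon^{-2}\alpha^{-2}M(1/\alpha))$.

*Proof.* Take $M(K)$ lines that are $1/K$-separated, and consider the $\asymp KM(K)$ distributions $(1+g_{V,a})P_0$. As a function of $y$, $g_{V,a}$ has total variation $O(1)$. Integration by parts shows that each of these distributions has loss $\gtrsim P_0g_{V,a}^2\asymp1/K$ against $P_0$. For $K=c/\alpha$ this is at least $4\alpha$, so $T\ge\frac12$ as in Section 6.2. Summing Lemma 5 and using parts 2 and 3 of Lemma 7 gives $KM(K)\lesssim n\epsilon^2/K$. This is the lower bound.

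For the upper bound, note that $P(\langle\theta,x\rangle\le t)$ is $O(1)$-Lipschitz in the unit vector $\theta$ and in $t$ whenever $P\le2P_0$. So it suffices to estimate $O(1/\alpha)$ thresholds on each of $M(1/\alpha)$ lines, and to output an admissible distribution that fits them best.

By [10, Theorem 10], a workload of $p$ queries with factorization norm $\gamma_2$ can be answered non-interactively, with expected maximum error $\alpha$, by $O(\gamma_2^2\log p/(\epsilon\alpha)^2)$ users. At this sample size the sampling error is also $O(\alpha)$. Dyadic decomposition gives $\gamma_2=O(\log(1/\alpha))$ for the thresholds of one line. Stacking the factorizations of all lines multiplies this by at most $\sqrt{M(1/\alpha)}$. ∎

## 7. Related Work

### 7.1 Numerical Distributions and Marginals under LDP

Our starting point is the multiscale protocol of [1]. Albert et al. [3] and Liu, Chang and Hu [2] give minimax rates for Sobolev and Besov losses on the whole distribution, attained without interaction. Protocols for categorical marginals appear in [4, 5]. The bounds of Błasiok et al. [9] cover sequential interaction, and concern mean squared error over a workload.

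### 7.2 The Power of Interaction

Interaction is known to help in learning [16], in estimating quadratic functionals [17] and in hypothesis selection [18].

The closest result is that of Acharya, Canonne, Sun and Tyagi [6]. They estimate a $p$-dimensional mean that is promised to vanish outside one block of $s$ coordinates. Interaction lowers the cost from about $ps$ to about $p+s^2$. The trade between finding a block and measuring it is theirs. Here there is no such promise, and every view may be far from any initial guess. Lemma 2 shows that a fit makes the *residual* block-sparse for every distribution, and Lemma 3 allows the blocks to overlap.

### 7.3 Marginals and Projections in Other Models

In central differential privacy, it is standard to select and measure poorly fitted queries repeatedly [19, 20]. Algorithm 1 is in the same spirit. Central-model guarantees for sparse Lipschitz queries appear in [21], and for the sliced Wasserstein distance in [22, 23].

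Without privacy, the maximum over all $k$-dimensional projections was studied in [24, 25]. For fixed $d$, the empirical distribution needs $\tilde O(\alpha^{-\max(2,k)})$ samples [25]. Corollary 1 shows that under LDP the exponent grows with $d$, even with full interaction.

## 8. Conclusion

For many numerical views, a fixed allocation of users is polynomially suboptimal. The optimal interactive cost is the sum of two terms, one for checking all coefficients and one for fitting a typical view. This determines the cost, up to logarithmic factors, for every marginal workload and for every family of projections in fixed dimension.

We have not determined the exact logarithmic factors, the dependence on $\epsilon>1$, or the least number of rounds needed in general. The non-interactive cost of an arbitrary family with $k\ge2$ also remains open. So does the question of whether the interactive bound of Theorem 1 can be attained in time polynomial in $d$.

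## Appendix A. Proof of Lemma 1

The dyadic bound and the Fourier smoothing step below are standard; see [26, 27].

**Marginals.** Let $f$ be 1-Lipschitz on $[-1,1]^e$. Let $f_K$ replace $f$ by its average on each cube of resolution $K$. Then $f_1$ is constant, $|f-f_{K_*}|\lesssim1/K_*$, and $|f_K-f_{K/2}|\lesssim1/K$. Let $c_K$ be the vector of masses that $P-Q$ gives to these cubes. Telescoping gives
$$|(P-Q)f|\lesssim1/K_*+\sum_K\|c_K\|_1/K .$$
By Cauchy–Schwarz and the orthogonality of the Hadamard matrix, $\|c_K\|_1\le K^{k/2}\|c_K\|_2=\|P-Q\|_S$, where $S$ is the group of $e$.

**Projections.** Fix $V\in\mathcal V$ and a 1-Lipschitz function $f$ on $V\cong\mathbb R^k$. Only its values on $[-\sqrt d,\sqrt d]^k$ matter. By reflection, we may take $f$ to be 1-Lipschitz and $4\sqrt d$-periodic in each coordinate. Its frequencies then lie in the lattice $\Gamma=\frac{\pi}{2\sqrt d}\mathbb Z^k\subset V$.

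Convolve $f$ with a product of Jackson kernels. This is a probability density on the torus with spectrum in $B(0,K_*)$ and first absolute moment $O(1/K_*)$. The result is a 1-Lipschitz trigonometric polynomial $\sum_\omega c_\omega e^{i\langle\omega,x\rangle}$ within $O(1/K_*)$ of $f$. Parseval's identity for its gradient gives $\sum|\omega|^2|c_\omega|^2\le1$. Put $h(\omega)=(P-Q)e^{i\langle\omega,x\rangle}$, so that $h(0)=0$. By Cauchy–Schwarz and a dyadic grouping of the frequencies,
$$|(P-Q)f|\lesssim\frac1{K_*}+\sum_K\frac1K\Big(\sum_{\omega\in\Gamma,\,|\omega|\le K}|h(\omega)|^2\Big)^{1/2}.\tag{8}$$

Fix $K$. Let $S\in\mathcal S_K$ be the group of a subspace $U$ with $\|\pi_U-\pi_V\|_{\rm op}\le1/K$. For $\omega\in\Gamma$ with $|\omega|\le K$, let $\xi$ be a nearest point of $\mathbb Z^d$. Since $|\omega-\pi_U\omega|\le1$, the frequency $\xi$ occurs in $S$.

Write $e^{i\langle\omega,x\rangle}=e^{i\langle\xi,x\rangle}e^{i\langle\omega-\xi,x\rangle}$, and expand the second factor to degree $p=(d+1)J$. Because $\|\omega-\xi\|_1\le d/2$, the absolute values of the coefficients sum to at most $e^{d/2}$. On the cube, the remainder is at most $(d/2)^{p+1}/(p+1)!\lesssim K_*^{-(d+1)}$. Hence
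$$|h(\omega)|^2\lesssim\sum_{\phi\in S\text{ of frequency }\xi}\big((P-Q)\phi\big)^2+K_*^{-2(d+1)} .$$
There are $O(K^k)$ values of $\omega$, and each $\xi$ arises from $O(1)$ of them. So the inner sum in (8) is $\lesssim\|P-Q\|_S^2+K_*^{-2}$, and the lemma follows. ∎

## Appendix B. Proof of Lemma 7

We first recall the Plancherel–Pólya inequality. For every measure $\nu$ on $\mathbb R^d$,
$$\int|\hat u|^2\,d\nu\lesssim\sup_\xi\nu(B(\xi,1)).\tag{9}$$
To see it, take $\chi\in C_c^\infty$ equal to $1$ on the cube. Then $\hat u$ is a constant multiple of $\hat u*\hat\chi$, so Cauchy–Schwarz gives $|\hat u|^2\lesssim|\hat u|^2*|\hat\chi|$. Integrate against $\nu$, and use the rapid decay of $\hat\chi$ together with $\|\hat u\|_2\lesssim1$.

Taking $\nu$ to be counting measure on $\Omega$ proves part 1. Taking Lebesgue measure on $V$ proves $E_V(u)\lesssim1$.

For the rest of part 2, let $w$ be the density on $V$ of the projection of the signed measure $uP_0$. It is bounded and compactly supported, and its Fourier transform is the restriction of $\hat u$ to $V$. It suffices to bound $\sum_{a\in\mathbb Z^k}\langle w,\psi(K\cdot-a)\rangle^2$.

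Split $w=w_0+w_1$ into frequencies $|\omega|\le K$ and $|\omega|>K$. The functions $\psi(K\cdot-a)$ have disjoint supports and squared norm $O(K^{-k})$. By Bessel's inequality, $w_1$ contributes $O(K^{-k}\|w_1\|_2^2)$. For $w_0$, integration by parts gives
$$\langle w_0,\psi(K\cdot-a)\rangle=-\big\langle(K^{-1}\partial_1)^{2d+1}w_0,\ \zeta(K\cdot-a)\big\rangle .$$
So $w_0$ contributes $O(K^{-k}\|(K^{-1}\partial_1)^{2d+1}w_0\|_2^2)$ in the same way. By Plancherel's theorem, both contributions are $\lesssim K^{-k}E_V(u)$.

For parts 3 and 4, apply (9) to the sum, or the average, of the measures that define $E_V$. Fix $\xi$ and put $R=1+|\xi|$. The measure belonging to $V$ gives $B(\xi,1)$ mass $\lesssim\min(1,R/K)^{2d}$, and gives it no mass unless $V$ meets the ball.

A line that meets the ball lies in a set of lines of diameter $O(1/R)$. So in a $1/K$-separated family, $O(\max(1,K/R)^{d-1})$ lines do. The total mass is therefore $O(1)$, which proves part 3.

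A uniformly random $k$-dimensional subspace meets the ball with probability $O(R^{k-d})$. Since $R^{k-d}\min(1,R/K)^{2d}\le K^{k-d}$, part 4 follows. ∎
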